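# Learning POMDPs Without Full-Rank Actions: The Finest Recoverable Partition of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the hidden state of a discrete Partially Observable Markov Decision Process (POMDP) an agent can reconstruct from its actions and observations. Shaw, Manderson, Kessens and Roy recover the model up to a partition of states determined by the actions whose transition matrices are invertible. If there is no such action, their partition is trivial. We give an algorithm that uses every action and recovers the model up to a refinement of their partition. We prove that this refinement is the best that can be guaranteed from the observation matrices and the column spaces of the transition matrices. The algorithm runs in polynomial time for fixed action and observation sets, and the order of its exponent is optimal under the Exponential Time Hypothesis. We also determine exactly which transition ranks allow almost every POMDP to be recovered in full. For example, with binary observations and an even number $n$ of states, two actions of rank $n/2+1$ generically reveal the whole model, while two actions of rank $n/2$ generically reveal no nontrivial partition.

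## 1 Introduction

An agent that operates a latch or a lock must reason about a mechanism it cannot see. A Predictive State Representation (PSR) lets it predict what it will observe [3, 11]. To accept a new goal, such as leaving the bolt open, it must also know the likelihood of the relevant hidden states. A PSR expresses those likelihoods in an unknown basis.

Shaw et al. [13] recover part of this basis by inverting transition matrices and jointly diagonalizing the results. Their main theorem separates two states when some action with an invertible transition matrix gives them different observation distributions. They also give an example in which states with equal observation distributions under *all* actions cannot be separated.

These results leave open the states that differ only under singular actions. Such actions are common: pushing a part against a stop sends two states to the same place. We show that singular actions can reveal the entire model. We also show that distinct observation distributions do not suffice for this.

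Our starting point is that, given the state and the action, the observation is independent of the next state. This property can be tested in any basis and requires no inverse. We call the vectors that have it *pure*. Every state is pure, and the other pure vectors link states that can be confused. The resulting connected components form the *purity partition*.

Theorem 1 recovers the POMDP up to the purity partition under the assumptions of [13]. It also recovers likelihoods for a partition at least as fine as theirs when one of their two rank assumptions is dropped. Theorem 2 gives the exact rank threshold for recovering generic models. Theorem 3 shows that the partition is optimal, and Theorem 4 does the same for the exponent of the running time. Like the main theorem of [13], our results concern the limit of infinite data.

## 2 Problem Setting

We use the model of [13]. There are states $\mathcal S=\{1,\dots,n\}$, a finite action set $\mathcal A$, and a finite observation set $\mathcal O$. Action $a$ has an $n\times n$ transition matrix $T^a$ and an $n\times|\mathcal O|$ observation matrix $\mathrm{Obs}^a$, both row-stochastic. The observation is emitted on leaving a state. Let $O^{ao}$ be the diagonal matrix holding column $o$ of $\mathrm{Obs}^a$. The *profile* of state $s$ is the vector $(\mathrm{Obs}^a_{s,o})_{a,o}$.

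The agent knows $\mathcal A$ and $\mathcal O$ and explores with independent uniform actions. It does not know $n$, the matrices, or their ranks.

We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of $S$, and $\circ$ for the entrywise product. Inequalities are entrywise. A partition *refines* another if each of its cells lies in a cell of the other, and is *discrete* if all its cells are singletons.

Let $\mathcal A_{\rm full}$ be the set of actions with $T^a$ invertible. The *full-rank observability partition* $\Pi_{\rm full}$ of [13] groups states whose rows of $\mathrm{Obs}^a$ agree for all $a\in\mathcal A_{\rm full}$. The *observability partition* $\Pi_{\rm obs}$ groups states with equal profiles.

## 3 Predictive State Representations

### 3.1 Hankel Matrices and Assumptions

For a possibly empty string $h=a_1o_1\cdots a_to_t$, put
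$$N^h=O^{a_1o_1}T^{a_1}\cdots O^{a_to_t}T^{a_t}.$$
Let $b_\pi$ be the stationary distribution of $\bar T=|\mathcal A|^{-1}\sum_aT^a$. The matrix $\mathbf{Forw}$ has rows $b_\pi^TN^h$, and $\mathbf{Back}$ has columns $N^h\mathbf 1$. Their product is the Hankel matrix $\mathcal H$. The assumptions of [13] are:

- **(A1)** $\bar T$ is irreducible and aperiodic.
- **(A2)** $\mathbf{Forw}$ has rank $n$.
- **(A3)** $\mathbf{Back}$ has rank $n$.

We call a POMDP *admissible* if all three hold. Under (A1), frequency estimates from one trajectory converge to $\mathcal H$ [13, App. A.1]. For an admissible POMDP, $\operatorname{rank}\mathcal H=n$.

**Definition 1 (Learnable Partition).** A partition $\Pi$ is *learnable* at an admissible POMDP $\mathcal M$ if the states of every admissible $\mathcal M'$ with the same Hankel matrix can be numbered so that
$$\mathbf{Forw}\,\mathbf 1_S=\mathbf{Forw}'\,\mathbf 1_S\qquad\text{for all }S\in\Pi.$$

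In words, the data determine the size of each cell and its joint likelihood with every history. An algorithm that is correct on all admissible POMDPs can report these quantities only for learnable partitions.

### 3.2 Relating the PSR to the POMDP

Let $\rho=\operatorname{rank}\mathcal H$, and let $\mathcal H=AV^T$ be a rank factorization. The linear PSR $(m_0,\{M^{ao}\},m_\infty)$ is the solution of
$$m_0^TV^T=\mathcal H_{\varepsilon,:},\qquad A_{h,:}M^{ao}V^T=\mathcal H_{hao,:}\ \text{ for all }h,\qquad Am_\infty=\mathcal H_{:,\varepsilon},\tag{1}$$
where $\varepsilon$ is the empty string. Put $M^a=\sum_oM^{ao}$. The next statement is a standard variant of a result of Carlyle and Paz [4], proved in Appendix A.1.

**Proposition 1.** *Under (A1) and (A2), there is an $n\times\rho$ matrix $R$ of rank $\rho$ with*
$$m_0^T=b_\pi^TR,\qquad RM^{ao}=O^{ao}T^aR,\qquad Rm_\infty=\mathbf 1.\tag{2}$$
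*If (A3) also holds, then $\rho=n$.*

In the admissible case, $P=R^{-1}$ is the similarity transform sought in [13].

## 4 Computing the Similarity Transform from All Actions

**Definition 2 (Purity Partition).** A vector $x\in\mathbb R^n$ is *pure* if $x^T\mathbf 1=1$ and there are numbers $\lambda_{ao}\ge0$ with
$$x^TO^{ao}T^a=\lambda_{ao}\,x^TT^a\qquad\text{for all }a,o.\tag{3}$$
Join two states if some pure vector is nonzero on both. The connected components form the *purity partition* $\Pi^*$.

Each $e_s$ is pure. Other pure vectors may have negative entries. Let $C(x)=\operatorname{diag}(x)-xx^T$.

**Lemma 1.** *A vector $x$ with $x^T\mathbf 1=1$ is pure if and only if*
$$x^T\mathrm{Obs}^a\ge0\quad\text{and}\quad(\mathrm{Obs}^a)^TC(x)\,T^a=0\qquad\text{for all }a.\tag{4}$$
*Moreover, $\Pi_{\rm obs}$ refines $\Pi^*$, and $\Pi^*$ refines $\Pi_{\rm full}$.*

The proof is in Appendix A.2. By (4), $\Pi^*$ depends only on the observation matrices and the column spaces of the transition matrices. We call this information the *type* of the POMDP. The partition $\Pi_{\rm full}$ is also a function of the type.

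**A running example.** A bolt slides through positions $1,\dots,n$, with $n\ge3$. The action `push` moves $i$ to $\min(i+1,n)$ and clicks exactly when $i=1$. The action `pull` moves $i$ to $\max(i-1,1)$ and clicks exactly when $i=n$.

This POMDP is admissible. Assumption (A1) is clear. Pushing to the end and then pulling produces every point mass, which gives (A2). The column space of $\mathbf{Back}$ contains $(T^{\tt pull})^je_1=e_1+\dots+e_{j+1}$ for $0\le j<n$, which gives (A3). Both actions are singular, so $\Pi_{\rm full}$ has one cell.

If $x$ is pure and $x_1\ne0$, then (3) gives $x^TT^{\tt push}=e_1^TT^{\tt push}$, so $x=e_1+t(e_n-e_{n-1})$ for some $t$. Likewise, $x_n\neq0$ forces $x=e_n+t'(e_1-e_2)$. For $n\ge4$ the two forms are incompatible, so the only pure vectors touching the ends are $e_1$ and $e_n$. The interior states share a profile, and hence
$$\Pi^*=\{\{1\},\{2,\dots,n-1\},\{n\}\}.$$
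The agent can therefore learn the likelihood that the bolt is open, shut, or in between. For $n=3$, the vector $(1,-1,1)$ is pure, so $\Pi^*$ has one cell although all three profiles differ. Both refinements in Lemma 1 can thus be strict.

### 4.1 Recovery up to the Purity Partition

Let $d$ be the largest dimension of the affine hull of the profiles in one cell of $\Pi_{\rm full}$. Then
$$d\le|\mathcal A\setminus\mathcal A_{\rm full}|\,(|\mathcal O|-1)\qquad\text{and}\qquad d<\max_{S\in\Pi_{\rm full}}|S|.$$
We count exact real arithmetic operations, comparisons, and extractions of real roots of univariate polynomials. An exact eigendecomposition, as used in [13], also requires root extraction.

**Theorem 1.** *There is a deterministic algorithm that takes only the PSR and returns a nonsingular matrix $\tilde P$ and a partition $\tilde S_1,\dots,\tilde S_k$ of its column indices. Put $\tilde b^T=m_0^T\tilde P$ and $\tilde T^a=\tilde P^{-1}M^a\tilde P$. Under (A1) and (A2), the following hold.*

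*(i) We have $\tilde P^{-1}m_\infty=\mathbf 1$ and $\tilde P^{-1}M^{ao}\tilde P=\tilde O^{ao}\tilde T^a$ for all $a,o$. The matrices $\tilde O^{ao}$ are diagonal and nonnegative, with $\sum_o\tilde O^{ao}=I$.*

*(ii) There is a partition $S_1,\dots,S_k$ of the states, refining $\Pi_{\rm full}$, such that for every $j$ and every string $h=a_1o_1\cdots a_to_t$ with $t\ge0$,*
$$\sum_{i\in\tilde S_j}\big(\tilde b^T\tilde O^{a_1o_1}\tilde T^{a_1}\cdots\tilde O^{a_to_t}\tilde T^{a_t}\big)_i=\sum_{i\in S_j}\big(b_\pi^TN^h\big)_i.\tag{5}$$

*(iii) If (A3) also holds, then $\{S_1,\dots,S_k\}=\Pi^*$. After reordering the columns of $\tilde P$, we have $\tilde S_j=S_j$, and $P^{-1}\tilde P$ is block-diagonal with these blocks. If $\Pi^*$ is discrete, then $\tilde P=P$ and the POMDP is recovered exactly.*

*(iv) The algorithm uses $(n|\mathcal A||\mathcal O|)^{O(d+1)}$ operations.*

Theorem 1 of [13] gives (5) for $\Pi_{\rm full}$ under (A1)–(A3). Part (ii) removes (A3), and part (iii) replaces $\Pi_{\rm full}$ by $\Pi^*$. The running time is polynomial when $\mathcal A$ and $\mathcal O$ are fixed. It is also polynomial whenever the method of [13] recovers the whole model, since then $d=0$. As in [13], $\tilde T^a$ may have negative entries when recovery is only partial.

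### 4.2 Finding Pure Vectors without Inverting Transitions

In PSR coordinates, the pure vectors are
$$Y=\{y\in\mathbb R^\rho:\ y^Tm_\infty=1,\ \text{and for some }\lambda\ge0,\ \ y^TM^{ao}=\lambda_{ao}y^TM^a\ \text{for all }a,o\}.$$
By (2), every row of $R$ belongs to $Y$, so $Y$ spans $\mathbb R^\rho$. The set $Y$ may be infinite and curved, and we access it through one kind of query.

**Lemma 2.** *There is a procedure $\mathrm{Find}(u,v)$ that, given $u,v\in\mathbb R^\rho$, returns some $y\in Y$ with $(y^Tu)(y^Tv)\ne0$ or correctly reports that there is none. It uses $(n|\mathcal A||\mathcal O|)^{O(d+1)}$ operations.*

Once $\lambda$ is fixed, the equations for $y$ are linear. We therefore search over $\lambda$, which lies in one of at most $n$ affine spaces of dimension at most $d$. Appendix A.3 gives the proof.

### 4.3 Recovering the Partition from an Arbitrary Pure Basis

The learner cannot tell which members of $Y$ are true states. The next lemma shows that it does not need to. A *splitting* is a direct sum decomposition of $\mathbb R^\rho$ into nonzero subspaces whose union contains $Y$.

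**Lemma 3.** *Let $y_1,\dots,y_\rho\in Y$ be a basis. Join $i$ and $j$ if some member of $Y$ has nonzero coefficients on both $y_i$ and $y_j$. Let $E_1,\dots,E_k$ be the spans of the basis vectors in the connected components. These subspaces form a splitting, and each lies in a member of any other splitting. In particular, they do not depend on the basis.*

This is the familiar decomposition of a vector matroid into connected components [12]. Appendix A.4 gives a direct proof.

**Summary.** The algorithm of Theorem 1 has three steps.

1. For $j=1,\dots,\rho$, choose $u\ne0$ orthogonal to $y_1,\dots,y_{j-1}$ and set $y_j=\mathrm{Find}(u,u)$.
2. Let $\tilde P$ be the inverse of the matrix with rows $y_1^T,\dots,y_\rho^T$.
3. Join $i$ and $j$ whenever $\mathrm{Find}(\tilde Pe_i,\tilde Pe_j)$ succeeds. Return $\tilde P$ and the connected components.

Its correctness is proved in Appendix A.5.

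## 5 Recovery of Generic POMDPs

We now measure what singular actions contribute in a typical model. Fix ranks $1\le r_a\le n$. Every row of $\mathbf{Forw}$, including $b_\pi^T=b_\pi^T\bar T$, lies in the sum of the row spaces of the $T^a$. Hence (A2) requires $\sum_ar_a\ge n$.

Every POMDP with $\operatorname{rank}T^a\le r_a$ can be written as
$$\mathrm{Obs}^a=[\,U_a\ \ \ \mathbf 1-U_a\mathbf 1\,],\qquad T^a=[\,\mathbf 1\ \ V_a\,]H_a,\qquad H_a\mathbf 1=e_1.\tag{6}$$
Here $U_a$ is $n\times(|\mathcal O|-1)$, $V_a$ is $n\times(r_a-1)$, and $H_a$ is $r_a\times n$. To obtain this form, choose $[\mathbf 1\ V_a]$ with independent columns whose span contains the columns of $T^a$.

These parameters form an affine space. Let $\Theta$ be the nonempty open subset on which all $\mathrm{Obs}^a$ and $T^a$ are positive. "Almost every" refers to Lebesgue measure on $\Theta$. Almost everywhere, $T^a$ has rank exactly $r_a$ and the same column space as $[\mathbf 1\ V_a]$.

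**Theorem 2.** *Let $n,|\mathcal O|\ge2$ and $\sum_ar_a\ge n$, and put*
$$D=(|\mathcal O|-1)\sum_a(r_a-1).$$
*Almost every POMDP with these ranks is admissible. Moreover:*

*(a) Suppose that $D\ge n$, or that some $r_a=n$, or that $|\mathcal O|\ge n$ and some $r_a\ge2$. Then $\Pi^*$ is discrete for almost every POMDP, so Theorem 1 recovers it exactly.*

*(b) If $D\le n-2$, then at almost every POMDP the only learnable partition is the one with a single cell.*

*(c) In all remaining cases $D=n-1$, and the discrete partition fails to be learnable on a set of positive measure.*

The proof is in Appendix A.7. If $|\mathcal O|\ge3$ and $n\ge2|\mathcal A|$, then $D\ge2(n-|\mathcal A|)\ge n$. This gives a simple consequence.

**Corollary 1.** *Suppose there are at least three observations and at least twice as many states as actions. For every choice of transition ranks compatible with (A2), almost every POMDP is recovered exactly.*

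Whenever all $r_a<n$, the partition of [13] has a single cell for these same models.

## 6 On the Optimality of Purity Partitions

Theorem 2 shows that $\Pi^*$ is the finest learnable partition at almost every POMDP when $D\ne n-1$. Structured systems such as the bolt are not generic. The next result covers every type.

**Theorem 3.** *Let $\mathcal M$ be admissible. A partition $\Pi$ is learnable at every admissible POMDP of the same type as $\mathcal M$ if and only if $\Pi^*$ refines $\Pi$.*

Consequently, no guarantee stated in terms of observation matrices and the ranks or column spaces of transitions can improve on Theorem 1(iii).

The proof, in Appendix A.8, replaces one state by a pure vector. This preserves the Hankel matrix but may create negative transition entries. We remove them by mixing every action with a suitable restart distribution, which leaves the type unchanged. The result is a pair of indistinguishable POMDPs with strictly positive transitions.

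The dependence on $d$ in the running time is also necessary. To compare both bounds in one model of computation, we count bit operations.

**Theorem 4.** *Given an admissible POMDP with rational entries and encoding length $L$, the partition $\Pi^*$ can be computed in $L^{O(d+1)}$ bit operations. Under the Exponential Time Hypothesis, no algorithm decides whether $\Pi^*$ is discrete in time $f(|\mathcal A|)L^{o(|\mathcal A|)}$ for a computable $f$. This holds even for binary observations, where $d\le|\mathcal A|$.*

A POMDP is itself a PSR, so the lower bound also applies to PSR inputs. The proof is in Appendix A.9.

## 7 Related Work

Tensor methods for POMDPs were introduced under full-rank assumptions on transitions and observations [1, 7]. The closest work is that of Shaw et al. [13], from whom we take the setting, the partition-level guarantee (5), and the use of joint eigenspaces for invertible actions.

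Zhang et al. [18] have since given finite-sample bounds for recovering all parameters when observations do not depend on the action. Their undercomplete theorem assumes full-rank transitions, and they note that an aggregate condition can replace this. They also construct indistinguishable models when two states have equal observation distributions. Our results give no sample bounds, but Theorems 1 and 3 apply within their model class, because our constructions preserve a shared observation matrix. For instance, if that matrix is shared and the columns of all the $T^a$ together span $\mathbb R^n$, then (3) gives $\Pi^*=\Pi_{\rm obs}$.

Equivalence of hidden Markov models is a classical subject [8, 16], and Weiss and Nadler [17] characterize identifiability with two aliased states. Zubia and Jansen [19] place several identifiability problems in PSPACE and prove hardness for parameterized families. Theorem 4 concerns a different problem, which is polynomial for fixed action and observation sets.

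Equation (3) is a rank-one condition, and the use of such conditions comes from the tensor literature. When one factor has full column rank, uniqueness of a decomposition is governed by the absence of extra rank-one combinations. This was shown by Jiang and Sidiropoulos [9], and by Sørensen and De Lathauwer [14] for coupled decompositions. Up to normalization and the constraint $\lambda\ge0$, that criterion is the statement that $\Pi^*$ is discrete. Linearization algorithms find the rank-one terms under further rank or genericity conditions [10, 15]. The condition $D\ge n$ is a coupled analogue of a known generic uniqueness bound (see [6]), and its proof is the usual dimension count.

What we add is the treatment of arbitrary nonunique instances, a worst-case algorithm with an optimal exponent, and converses that hold among stochastic models.

## 8 Conclusion and Future Work

Every action can contribute to recovering a POMDP's states, whatever its rank. The purity partition describes exactly what can be guaranteed for each type, and it can be computed from the PSR alone.

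Several limitations remain. We retain (A2) and assume an exact Hankel matrix. Since $\Pi^*$ can change under small perturbations, a finite-sample version will need a margin condition. Our search uses real algebraic geometry, and we have not implemented it. Finally, Theorem 3 is a statement about a whole type. At a particular POMDP, nonnegativity of the transitions may exclude some alternative models and make a finer partition learnable.

## A Appendix: Deferred Proofs

### A.1 Proof of Proposition 1

Choose $n$ rows of $\mathbf{Forw}$ that form an invertible matrix $F$. Let $A_F$ be the corresponding rows of $A$, and put $R=F^{-1}A_F$. Then $\mathbf{Back}=RV^T$. Since $V^T$ has independent rows, $A=\mathbf{Forw}\,R$, so $R$ has rank $\rho$.

Substitute these expressions into (1). Cancelling $\mathbf{Forw}$ on the left and $V^T$ on the right turns (1) into (2). These equations have a unique solution, because the column space of $R$ equals that of $\mathbf{Back}$, which contains $\mathbf 1$ and is invariant under every $O^{ao}T^a$. Finally, $\rho=\operatorname{rank}\mathbf{Back}$. ∎

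We record that $M^am_\infty=m_\infty$, since $RM^am_\infty=T^a\mathbf 1=Rm_\infty$.

### A.2 Proof of Lemma 1

Multiplying (3) by $\mathbf 1$ gives $\lambda_{ao}=(x^T\mathrm{Obs}^a)_o$. Row $o$ of $(\mathrm{Obs}^a)^TC(x)T^a$ is
$$x^TO^{ao}T^a-(x^T\mathrm{Obs}^a)_o\,x^TT^a.$$
This proves (4).

If $i$ and $j$ have equal profiles, then $(e_i+e_j)/2$ is pure, so $\Pi_{\rm obs}$ refines $\Pi^*$. If $T^a$ is invertible, then (3) gives $x^TO^{ao}=\lambda_{ao}x^T$. All states in the support of $x$ then have the same row of $\mathrm{Obs}^a$, so $\Pi^*$ refines $\Pi_{\rm full}$. ∎

### A.3 Proof of Lemma 2

We use the following published result.

**Sampling theorem** ([2, Ch. 13]). *Given $s$ real polynomials of degree at most $\delta\ge2$ in $k\ge1$ variables, one can list all sign vectors they attain on $\mathbb R^k$, with a sample point for each, using $(s\delta)^{O(k)}$ arithmetic operations and comparisons. Each point is given by rational functions of a specified real root of a univariate polynomial. For integer coefficients of bit size $\tau$, the bit cost is $\tau^{O(1)}(s\delta)^{O(k)}$.*

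**Restricting $\lambda$.** Consider the matrices $M^{ao}(M^a)^{-1}$ for all actions with $M^a$ invertible. These actions include $\mathcal A_{\rm full}$, because $RM^a=T^aR$ has rank $\rho$ when $T^a$ is invertible. Every $y\in Y$ is a joint left eigenvector of these matrices, with eigenvalues $\lambda_{ao}$. Since $Y$ spans, the joint left eigenspaces form a splitting. They can be computed with polynomially many operations by successively intersecting eigenspaces. If no $M^a$ is invertible, take the single space $\mathbb R^\rho$.

The rows of $R$ lie in $Y$ and span $\mathbb R^\rho$. Hence each joint eigenspace $F$ is spanned by the rows of $R$ that it contains. The corresponding states lie in one cell of $\Pi_{\rm full}$. The affine space
$$\Lambda_F=\{(y^TM^{ao}m_\infty)_{a,o}:\ y\in F,\ y^Tm_\infty=1\}$$
is the affine hull of their profiles, so it has dimension at most $d$. We parametrize it by linear algebra. Every $y\in Y$ has $\lambda_{ao}=y^TM^{ao}m_\infty$, so its $\lambda$ lies in some $\Lambda_F$. There are at most $n$ such spaces, and we search each one.

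**Testing a fixed $\lambda$.** Define the positive semidefinite matrix
$$G(\lambda)=\sum_{a,o}(M^{ao}-\lambda_{ao}M^a)(M^{ao}-\lambda_{ao}M^a)^T.$$
Its kernel consists of the $y$ with $y^TM^{ao}=\lambda_{ao}y^TM^a$ for all $a,o$. Since
$$\ker(G+ww^T)=\ker G\cap w^\perp,$$
the functional $y\mapsto y^Tw$ is nonzero on $\ker G$ exactly when adding $ww^T$ increases the rank. Call $\lambda$ *successful* if
$$\lambda\ge0\quad\text{and}\quad\operatorname{rank}\big(G(\lambda)+ww^T\big)>\operatorname{rank}G(\lambda)\ \text{ for each }w\in\{m_\infty,u,v\}.\tag{7}$$

Any valid answer to $\mathrm{Find}(u,v)$ has a successful $\lambda$. Conversely, suppose (7) holds. Take a basis $g_0,\dots,g_{l-1}$ of $\ker G(\lambda)$ and put $y(t)=\sum_jt^jg_j$. Then
$$\big(y(t)^Tm_\infty\big)\big(y(t)^Tu\big)\big(y(t)^Tv\big)$$
is a nonzero polynomial of degree less than $3\rho$. It is nonzero at some $t\in\{1,\dots,3\rho\}$, and $y(t)/(y(t)^Tm_\infty)$ is a valid answer.

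**Searching $\Lambda_F$.** The rank of a real symmetric matrix is determined by which coefficients of its characteristic polynomial vanish. Hence (7) depends only on the signs of the $\lambda_{ao}$ and of the nonleading coefficients of four characteristic polynomials.

On $\Lambda_F$, these are at most $|\mathcal A||\mathcal O|+4\rho$ polynomials of degree at most $2\rho$ in $k\le d$ variables. If $k=0$, test the single point. Otherwise, compute the polynomials by interpolation on $\{0,\dots,2\rho\}^k$, apply the sampling theorem, and test each sample point. A successful $\lambda$ exists if and only if a sample point is successful. The total cost is $(n|\mathcal A||\mathcal O|)^{O(d+1)}$. ∎

### A.4 Proof of Lemma 3

The nonzero coefficients of any $y\in Y$ lie in one component, so the $E_j$ form a splitting.

Let $\{F_l\}$ be any splitting. Each $y_i$ lies in exactly one $F_l$. By counting dimensions, the $y_i$ lying in $F_l$ form a basis of it. Every $y\in Y$ lies in some $F_l$, so its nonzero coefficients involve only basis vectors from that $F_l$. No edge therefore joins basis vectors in different $F_l$, and each $E_j$ lies in one $F_l$.

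If $\{E'_l\}$ comes from a second basis, then $E_j\subseteq E'_l\subseteq E_{j'}$ for suitable $l,j'$. The sum is direct, so $j=j'$ and $E_j=E'_l$. ∎

### A.5 Proof of Theorem 1

Since $Y$ spans, each call in Step 1 succeeds and returns a vector outside the span of its predecessors. The coefficient of $y_i$ in a vector $y$ is $y^T\tilde Pe_i$. Step 3 therefore computes the graph of Lemma 3, with components $\tilde S_j$ and spans $E_j$. There are $O(n^2)$ calls to Find, which proves (iv).

**(i)** The rows of $\tilde P^{-1}$ belong to $Y$. Hence
$$\tilde P^{-1}m_\infty=\mathbf 1\qquad\text{and}\qquad\tilde P^{-1}M^{ao}=\tilde O^{ao}\tilde P^{-1}M^a,$$
where $\tilde O^{ao}$ is diagonal with entries $y_i^TM^{ao}m_\infty\ge0$. Their sum over $o$ is $y_i^Tm_\infty=1$. Multiplying on the right by $\tilde P$ gives the claim.

**(ii)** Let $S_j$ be the set of states whose row of $R$ lies in $E_j$. The rows of $R$ belong to $Y$ and span, so these sets are nonempty and partition $\mathcal S$. By Lemma 3, each $E_j$ lies in a joint eigenspace of Appendix A.3. Thus $S_j$ lies in a cell of $\Pi_{\rm full}$.

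For $s\in S_j$, row $s$ of $R\tilde P$ is supported in $\tilde S_j$. It sums to one, because $R\tilde P\mathbf 1=Rm_\infty=\mathbf 1$. Therefore $R\tilde P\mathbf 1_{\tilde S_j}=\mathbf 1_{S_j}$. By (i) and (2), the left side of (5) equals
$$m_0^TM^{a_1o_1}\cdots M^{a_to_t}\tilde P\mathbf 1_{\tilde S_j}=b_\pi^TN^hR\tilde P\mathbf 1_{\tilde S_j}=b_\pi^TN^h\mathbf 1_{S_j}.$$

**(iii)** Now $R$ is invertible. By (2), the map $x\mapsto R^Tx$ is a bijection from the pure vectors to $Y$. The entries of $x$ are the coefficients of $R^Tx$ in the basis formed by the rows of $R$. For that basis, the graph of Lemma 3 is the graph of Definition 2.

The subspaces $E_j$ do not depend on the basis. So the $S_j$ are the cells of $\Pi^*$, and $|S_j|=\dim E_j=|\tilde S_j|$. Reorder the columns so that $\tilde S_j=S_j$. By the proof of (ii), $P^{-1}\tilde P=R\tilde P$ is block-diagonal with unit row sums. If every block has size one, it is the identity. ∎

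### A.6 Two Lemmas for the Converses

**Lemma 4.** *The entries of $\mathbf{Forw}$ and $\mathbf{Back}$ are rational functions of the entries of the POMDP, with denominators that do not vanish when $\bar T$ is irreducible.*

*Proof.* It suffices to treat $b_\pi$, which satisfies $b_\pi^T(I-\bar T+\mathbf 1\mathbf 1^T)=\mathbf 1^T$. Suppose $(I-\bar T+\mathbf 1\mathbf 1^T)v=0$. Multiplying by $b_\pi^T$ gives $\mathbf 1^Tv=0$, and then $\bar Tv=v$. Irreducibility makes $v$ constant, hence zero. The matrix is therefore invertible, and Cramer's rule applies. ∎

**Lemma 5 (Exchanging a State).** *Let $x^T\mathbf 1=1$ and $x_i>0$. Let $Q$ be the identity matrix with row $i$ replaced by $x^T$.*

*(a) There is a positive probability vector $b$ with $b^TQ^{-1}>0$.*

*(b) Suppose $x$ is pure for an admissible $\mathcal M$, and $QT^aQ^{-1}>0$ for all $a$. If $x^T\mathbf 1_S\ne(\mathbf 1_S)_i$, then no partition having $S$ as a cell is learnable at $\mathcal M$.*

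*Proof.* Note that $\det Q=x_i$ and $Q\mathbf 1=\mathbf 1$.

(a) The case $n=1$ is trivial. Otherwise, let $c_i=\eta$ and $c_j=(1-\eta)/(n-1)$ for $j\ne i$, and put $b^T=c^TQ$. Then $b_i=\eta x_i$ and $b_j=c_j+\eta x_j$. For small $\eta>0$, both $b$ and $c$ are positive probability vectors.

(b) Define $\mathcal M'$ by $T'^a=QT^aQ^{-1}$ and $\mathrm{Obs}'^a=Q\,\mathrm{Obs}^a$. All rows sum to one. The entries are nonnegative by hypothesis and by (4). Every row of $Q$ is pure, so $QO^{ao}T^a=O'^{ao}QT^a$. Hence
$$O'^{ao}T'^a=QO^{ao}T^aQ^{-1}.$$

The matrix $\bar T'$ is positive, so (A1) holds. The vector $b_\pi^TQ^{-1}$ is fixed by $\bar T'$ and sums to one, so it is the stationary distribution. It follows that
$$\mathbf{Forw}'=\mathbf{Forw}\,Q^{-1},\qquad\mathbf{Back}'=Q\,\mathbf{Back}.$$
Thus $\mathcal M'$ is admissible and has the same Hankel matrix.

If $S$ were a cell of a learnable partition, some $S'$ with $|S'|=|S|$ would satisfy $\mathbf{Forw}\,\mathbf 1_S=\mathbf{Forw}\,Q^{-1}\mathbf 1_{S'}$. By (A2), $Q\mathbf 1_S=\mathbf 1_{S'}$. But $Q\mathbf 1_S$ differs from $\mathbf 1_S$ in exactly one entry, so its entries do not sum to $|S|$. This is a contradiction. ∎

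### A.7 Proof of Theorem 2

**Admissibility.** Assumption (A1) holds throughout $\Theta$. By Lemma 4, the minors of $\mathbf{Forw}$ and $\mathbf{Back}$ are rational functions on the affine space of (6). A nonzero rational function vanishes only on a null set. It therefore suffices to find one POMDP with ranks at most $r_a$ and irreducible $\bar T$ that satisfies (A2) and (A3).

Split $1,\dots,n$ into consecutive, possibly empty intervals $I_a$ with $|I_a|\le r_a$, and read states modulo $n$. If $I_a$ is empty, give $a$ any rank-one transition matrix. Otherwise let $f_a$ be its first element. Action $a$ sends $i\in I_a$ to $i+1$ and every other state to $f_a+1$. It emits observation $1$ in state $f_a$ and observation $2$ elsewhere. Its rank is $|I_a|$, and $\bar T$ contains a cycle through all states.

The row space of $\mathbf{Forw}$ contains $b_\pi^TO^{a1}T^a$, a positive multiple of $e_{f_a+1}^T$. It is invariant under all transitions, so it contains every $e_i^T$. The column space of $\mathbf{Back}$ contains each $e_{f_a}=O^{a1}T^a\mathbf 1$. Also $T^ae_{i+1}=e_i$ for $i\in I_a\setminus\{f_a\}$. Going backwards around the cycle shows that it contains every $e_i$.

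**(a)** Discard the null set on which some $T^a$ has rank below $r_a$, or some $\mathrm{Obs}^a_{J,:}$ with $J\subseteq\mathcal S$ has rank below $\min(|J|,|\mathcal O|)$. If some $r_a=n$, then $\Pi_{\rm full}$ is discrete and Lemma 1 applies.

Let $x^T\mathbf 1=1$, and let $J$ be the support of $x$. Since $(C(x)w)_i=x_i(w_i-x^Tw)$,
$$C(x)w=0\iff w\text{ is constant on }J.\tag{8}$$
Suppose $|\mathcal O|\ge n$ and $r_a\ge2$. Then $\mathrm{Obs}^a$ has rank $n$, so purity forces $C(x)V_a=0$. Almost everywhere, the first column of $V_a$ has distinct entries, and (8) gives $|J|=1$.

It remains to treat $D\ge n$ with $|\mathcal O|<n$. In this case $q=\sum_a(r_a-1)\ge2$. Fix the observation matrices and a set $J$ with $|J|\ge2$. The column space of $\mathrm{Obs}^a_{J,:}$ contains the constants. By (8), for each $x$ with sum one and support $J$, the matrix $C(x)\mathrm{Obs}^a$ has rank $\min(|J|,|\mathcal O|)-1$.

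For fixed $x$, the equations $(\mathrm{Obs}^a)^TC(x)V_a=0$ thus impose
$$c=q\,\big(\min(|J|,|\mathcal O|)-1\big)$$
independent linear conditions on $V=(V_a)_a\in\mathbb R^{nq}$. If $|J|\le|\mathcal O|$, then $c\ge2(|J|-1)\ge|J|$. Otherwise $c=D\ge n\ge|J|$.

The solution pairs $(x,V)$ therefore form a semialgebraic set of dimension
$$(|J|-1)+nq-c<nq.$$
Its projection to $V$ is null. Take the union over $J$ and apply Fubini's theorem. Almost everywhere, every pure vector has support of size one.

**The Jacobian.** Parts (b) and (c) use the following notation. A *column pair* $(u,v)$ consists of a column of $U_a$ and a column of $V_a$ for the same action $a$. There are $D$ column pairs. Let $\Phi(x)\in\mathbb R^D$ list the values
$$u^TC(x)v=x^T(u\circ v)-(x^Tu)(x^Tv).$$
If $x^T\mathbf 1=1$, then $C(x)\mathbf 1=0$. So $\Phi(x)=0$ implies the equations in (4), whatever the $H_a$ are. Up to a multiple of $\mathbf 1$, the gradient of the entry for $(u,v)$ is the *centered product*
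$$\big(u-(x^Tu)\mathbf 1\big)\circ\big(v-(x^Tv)\mathbf 1\big).$$

To *assign* a state to a column pair means to set that state's entries to $1$ in those two columns, and to $0$ in all other columns of all $U_a$ and $V_a$. At that state, $u\circ v$ is $1$ for the assigned pair and $0$ for every other pair.

**(b)** Fix a nonempty proper subset $S$, and choose $i\notin S$ and $l\in S$. We claim that, almost everywhere, the vectors $\mathbf 1$, $\mathbf 1_S$ and the $D$ centered products at $e_i$ are linearly independent.

This is the nonvanishing of a polynomial minor, so one real example suffices. Set rows $i$ and $l$ of all $U_a,V_a$ to zero. Since $D\le n-2$, we can assign distinct states outside $\{i,l\}$ to the column pairs. On those states the centered products form an identity matrix, and they vanish on $\{i,l\}$. The vectors $\mathbf 1$ and $\mathbf 1_S$ are independent on $\{i,l\}$. This proves the claim.

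Thus, almost everywhere, the map
$$x\mapsto\big(x^T\mathbf 1,\ x^T\mathbf 1_S,\ \Phi(x)\big)$$
is a submersion at $e_i$, where its value is $(1,0,0)$. There are consequently vectors $x$ arbitrarily close to $e_i$ with $x^T\mathbf 1=1$, $\Phi(x)=0$ and $x^T\mathbf 1_S\ne0$.

All $\mathrm{Obs}^a$ and $T^a$ are positive. For such $x$ close enough to $e_i$, it follows that $x$ is pure, $x_i>0$, and $QT^aQ^{-1}>0$ for all $a$. By Lemma 5(b), $S$ is not a cell of any learnable partition. There are finitely many choices of $S$, which proves (b).

**(c)** Here $D=n-1\ge1$. Suppose exactly one action has $r_a\ge2$. Then $|\mathcal O|=2$ would give $r_a=n$, and $r_a=2$ would give $|\mathcal O|=n$. Both fall under (a). So one of the following two cases holds. In each we define a small set of *core* states and some columns on them.

- *Two actions have rank at least two.* Use three core states. For one action take $u=(1,-1,0)$ and $v=(1,1,-2)$. For the other take $u=(0,1,-1)$ and $v=(-2,1,1)$. The two products are $(1,-1,0)$ and $(0,1,-1)$.
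- *One action has rank at least three, and $|\mathcal O|\ge3$.* Use five core states, indexed by $\theta=2\pi j/5$. Take columns $\cos\theta,\sin\theta$ in $U_a$ and $\cos2\theta,\sin2\theta$ in $V_a$. The four products have the same span as $\cos\theta,\sin\theta,\cos3\theta,\sin3\theta$.

Let $\kappa\in\{3,5\}$ be the size of the core. In both cases the chosen columns sum to zero, and their $\kappa-1$ products form a basis of the zero-sum vectors on the core. Set all other columns to zero on the core. Assign the remaining $n-\kappa$ states bijectively to the remaining $D-(\kappa-1)=n-\kappa$ column pairs.

Let $x$ be uniform on the core. Every column has mean zero under $x$. The core products vanish off the core, and each other product is the unit vector of its assigned state. Hence $\Phi(x)=0$, and the centered products together with $\mathbf 1$ form a basis of $\mathbb R^n$. Replacing each $U_a$ by $|\mathcal O|^{-1}\mathbf 1\mathbf 1^T+\eta U_a$ preserves both facts. For small $\eta>0$ it also makes the observation matrices positive.

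Choose a core state $i$, take $b$ from Lemma 5(a), and set $H_a=e_1b^T$. Then $T^a=\mathbf 1b^T$. This defines a point of $\Theta$ at which
$$0<x_i<1,\qquad x^T\mathrm{Obs}^a>0,\qquad QT^aQ^{-1}=\mathbf 1b^TQ^{-1}>0.$$

By the implicit function theorem, $x$ extends to a continuous solution of $x^T\mathbf 1=1$ and $\Phi(x)=0$ on a neighborhood of this point. The strict inequalities persist on a smaller neighborhood. Almost every POMDP there is admissible, and Lemma 5(b) applies with $S=\{i\}$. ∎

### A.8 Proof of Theorem 3

Two admissible POMDPs with the same Hankel matrix have a common PSR. Applying Theorem 1(ii) and (iii) to both shows that $\Pi^*$ is learnable, and hence so is every partition it refines. Since $\Pi^*$ depends only on the type, this proves sufficiency.

Suppose $\Pi^*$ does not refine $\Pi$. Then there are a cell $S\in\Pi$ and a pure vector $x$ whose support meets both $S$ and its complement. We choose $i$ with $x_i>0$ and $(\mathbf 1_S)_i\ne x^T\mathbf 1_S$ as follows.

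- If $x^T\mathbf 1_S\notin\{0,1\}$, take any positive entry.
- If $x^T\mathbf 1_S=0$, the entries in $S$ sum to zero and are not all zero. Take a positive one.
- If $x^T\mathbf 1_S=1$, the same reasoning gives a positive entry outside $S$.

Take $Q$ and $b$ from Lemma 5. For $0<\epsilon\le1$, let $\mathcal M_\epsilon$ have the observation matrices of $\mathcal M$ and the transitions
$$T^a_\epsilon=\epsilon T^a+(1-\epsilon)\mathbf 1b^T=T^a\big(\epsilon I+(1-\epsilon)\mathbf 1b^T\big).$$
The last factor has eigenvalues $1$ and $\epsilon$, so it is invertible. Thus $\mathcal M_\epsilon$ has the same type as $\mathcal M$, and $x$ is pure for it.

Every $\mathcal M_\epsilon$ satisfies (A1). Choose $n\times n$ minors of $\mathbf{Forw}$ and $\mathbf{Back}$ that are nonzero at $\epsilon=1$. By Lemma 4 they are nonzero rational functions of $\epsilon$. Hence $\mathcal M_\epsilon$ is admissible for all but finitely many $\epsilon$.

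Finally,
$$QT^a_\epsilon Q^{-1}=\epsilon\,QT^aQ^{-1}+(1-\epsilon)\mathbf 1b^TQ^{-1}$$
is positive for small $\epsilon$. By Lemma 5(b), $\Pi$ is not learnable at $\mathcal M_\epsilon$ for any sufficiently small $\epsilon>0$. ∎

### A.9 Proof of Theorem 4

**Upper bound.** Use the POMDP as its own PSR, with $R=I$. The joint eigenspaces are the coordinate subspaces of $\Pi_{\rm full}$. We need only decide whether each $\mathrm{Find}(e_i,e_j)$ succeeds. By Appendix A.3, this can be read from the sign vectors of polynomials whose coefficients are rational and have bit size $L^{O(1)}$. The bit bound of the sampling theorem gives $L^{O(d+1)}$.

**Lower bound.** Under the Exponential Time Hypothesis, no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $f(k)N^{o(k)}$ with $f$ computable [5]. Take a loopless graph on $\{1,\dots,N\}$ and $k\ge3$. We construct, in time $(kN)^{O(1)}$, an admissible POMDP with binary observations and $k+3$ actions. Its purity partition will be discrete exactly when the graph has no $k$-clique.

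*States.* Let $Z$ be the set of $z\in\{0,\dots,N\}^k$ whose nonzero entries are pairwise adjacent. Let $|z|$ count the nonzero entries. The states are the $z\in Z$ with $|z|\le2$, so $n=O(k^2N^2)$.

Let $\mathcal F$ be the span of the functions on $Z$ that depend on at most two coordinates. For a state $s$, let $\chi_s(z)$ indicate that $z$ agrees with $s$ at all nonzero coordinates of $s$. The $\chi_s$ span $\mathcal F$. Indeed, a function of $(z_j,z_l)$ is a combination of
$$1,\qquad[z_j=v],\qquad[z_l=w],\qquad[z_j=v][z_l=w]\qquad(v,w\ne0),$$
and the last vanishes on $Z$ unless $v$ and $w$ are adjacent.

When states are ordered by $|s|$, the matrix $(\chi_s(s'))$ is triangular with unit diagonal. Restriction to the states therefore identifies $\mathcal F$ with $\mathbb R^n$. For each $z\in Z$ there is a unique $x^z\in\mathbb R^n$ with
$$(x^z)^Tw=w(z)\qquad\text{for all }w\in\mathcal F.$$
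The coordinate functions $\zeta_j(z)=z_j$ belong to $\mathcal F$, so distinct $z$ give distinct $x^z$. For a state $s$ we have $x^s=e_s$.

*Actions.* For $j=1,\dots,k$, let $W_j\subseteq\mathcal F$ be spanned by the functions of $(z_j,z_l)$ over all $l\ne j$. Then $\mathbf 1\in W_j$ and $\zeta_j\circ W_j\subseteq W_j$. Action $j$ emits observation $1$ with probability $s_j/N$ in state $s$. Its transition matrix is
$$T^j=(1-\eta)\,\mathbf 1\mathbf 1^T/n+\eta\,\Gamma_j,\qquad\eta=1/(2n),$$
where $\Gamma_j$ is the orthogonal projector of $\mathbb R^n$ onto $W_j$. This matrix is rational and computable in polynomial time. It is positive because the entries of $\Gamma_j$ are at least $-1$. It has unit row sums and column space $W_j$.

A `reset` action moves to the all-zero state and emits $1$ with probability $g(s)$, where
$$g(z)=\frac{(|z|-2)(|z|-k)}{2k}.$$
The function $g$ belongs to $\mathcal F$. On states it takes the values $1$, $(k-1)/(2k)$ and $0$.

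The last two actions always emit $0$. They permute the states by a cycle and a transposition that generate the symmetric group.

*Admissibility.* Assumption (A1) holds because $T^1>0$. The row space of $\mathbf{Forw}$ contains a point mass, produced by `reset`, and is invariant under all permutations. This gives (A2).

The column space of $\mathbf{Back}$ contains $\mathbf 1$ and the nonconstant vector $g$, and is also invariant under permutations. Swapping two unequal entries of $g$ and subtracting gives a nonzero multiple of some $e_s-e_{s'}$. Permuting gives all such differences, and (A3) follows.

*Pure vectors.* Let $x$ be pure, and put $z_j=x^T\zeta_j$. For action $j$, equation (4) says that
$$x^T(\zeta_j\circ w)=z_j\,x^Tw\qquad\text{for all }w\in W_j.\tag{9}$$
Iterating gives $x^T(p(\zeta_j)\circ w)=p(z_j)\,x^Tw$ for every polynomial $p$. Taking $w=\mathbf 1$ and $p(t)=\prod_{v=0}^N(t-v)$ shows that $z_j\in\{0,\dots,N\}$.

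Applying the identity for $j$ and then for $l\ne j$ gives
$$x^T\big(p(\zeta_j)\circ q(\zeta_l)\big)=p(z_j)\,q(z_l)\tag{10}$$
for all polynomials $p,q$. Choose $p$ and $q$ to be the indicators of $z_j$ and $z_l$ on $\{0,\dots,N\}$. The right side of (10) is $1$, so some state has these two entries in coordinates $j$ and $l$. Hence $z\in Z$. The products in (10) span $\mathcal F$, so $x=x^z$.

The nonnegativity condition for `reset` now gives $g(z)\ge0$. Therefore $|z|\le2$ or $|z|=k$.

Conversely, let $z\in Z$ with $|z|=k$. Then $x^z$ sums to one. It satisfies (9), because $\zeta_j\circ w\in\mathcal F$ for $w\in W_j$. Since $C(x^z)\mathbf 1=0$, the equations in (4) hold automatically for `reset` and the two permutations. The observation probabilities $z_j/N$ and $g(z)=0$ lie in $[0,1]$. So $x^z$ is pure. It differs from every $e_s$, and hence its support has at least two states.

Thus $\Pi^*$ is discrete if and only if the graph has no $k$-clique. An algorithm running in time $f(|\mathcal A|)L^{o(|\mathcal A|)}$ would contradict [5]. ∎
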